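# A short consistency proof for a nonparametric estimate of a latent variable model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelava, Kohler and Krzyżak estimate the latent values in a common factor analysis model by minimizing a smoothed distance from independence. Their main theorem says that the empirical distribution of the estimated factors and errors converges weakly, with probability one, to the true distribution. We give a short, self-contained proof for the same estimate. The smoothing is treated as vanishing additive noise, and the limit is identified by a doubling identity for characteristic functions. The proof also closes a gap which occurs for errors with atoms. Consistency of the associated regression estimate follows without a fourth moment condition.

*AMS classification:* Primary 62G08; secondary 62G20.

*Key words and phrases:* Consistency, distance from independence, factor analysis, latent variables, weak convergence.

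## 1 Introduction

In a factor analysis model the quantities of interest are observed only through several noisy measurements. If the number of measurements is fixed, the latent values of an individual cannot in general be recovered. It is nevertheless possible to assign values to the individuals so that, taken together, they have asymptotically the right distribution. These values can then serve as data for a regression estimate.

Kelava, Kohler and Krzyżak (2014), abbreviated KKK below, choose the values so that factors and residuals look as independent as possible. Their Theorem 1 states that this procedure is strongly consistent. Its proof has nine steps and rests on a uniqueness lemma, which is obtained by integrating logarithmic derivatives of characteristic functions along complex curves.

We keep their general plan: the minimum of the criterion tends to zero, the estimates are tight, and only one limit point is possible. Three observations make the plan short to carry out.

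1. The sigmoidal function in the criterion is a distribution function. Hence the criterion compares *exactly* the joint distribution function of a slightly perturbed random vector with the product of its marginals. Slutsky's theorem removes the perturbation, and no approximation of indicator functions is needed.
2. The quotient $\psi$ of two possible characteristic functions of the factors satisfies $\psi(2s)=\psi(s)^2$ and $\psi(s)=1+o(|s|)$. This forces $\psi=1$, without logarithms or integration.
3. The minimum can be bounded by inserting the true latent values shifted by a small constant. The shift moves all atoms away from the points at which the criterion is evaluated. KKK insert the unshifted values, at which the criterion need not tend to zero (see Remark 2).

### 1.1 Discussion of related results

The model, the estimates and the two consistency statements are due to KKK. A journal version is Kelava, Kohler, Krzyżak and Schaffland (2017). Our numbering and our comments on the original proof refer only to the version of February 24, 2014. We know of no other approach to their Theorem 1.

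Kohler, Müller and Walk (2015) obtain consistent regression estimates in this kind of model for subgaussian variables, without smoothness assumptions on the regression function; see also Müller (2018). Arellano and Bonhomme (2019) construct latent pseudo-observations by optimal matching and prove consistency for mutually independent factors with compact support. Estimation by minimizing a distance from independence goes back to Manski (1983) and was developed by Brown and Wegkamp (2002).

Uniqueness in models with repeated measurements originates with Kotlarski (1967). KKK extend the version in Li (2002). We follow Kotlarski in deriving a functional equation for a quotient of characteristic functions, but need only its diagonal. Solving such an equation by repeated halving is a classical device in characterizations of the normal law, cf. Pólya (1923). It is also well known that a smoothed empirical distribution function, as in Nadaraya (1964), is the distribution function of a convolution. The uniform convergence used for the regression estimate is a special case of results of Ranga Rao (1962), and we include its proof.

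### 1.2 Notation

The components of a vector $x$ are $x^{(k)}$, its Euclidean norm is $|x|$, and inequalities between vectors hold in every component. We put $\mathbf 1=(1,1)^T$. The characteristic function of a random vector $U$ is $\varphi_U$. The symbol $\Rightarrow$ denotes weak convergence or convergence in distribution.

Besides elementary probability and the strong law of large numbers, the proof of Theorem 1 uses only the following textbook facts (cf., e.g., Billingsley (1999) and Dudley (2002)).

* Empirical distributions of an i.i.d. sequence converge weakly to the common distribution with probability one.
* *Slutsky's theorem.* If $U_n\Rightarrow U$, the matrices $A_n$ converge to $A$, and $R_n$ converges in probability to a constant $c$, then $A_nU_n+R_n\Rightarrow AU+c$.
* *Portmanteau theorem.* If $\nu_n\Rightarrow\nu$, then $\nu(O)\le\liminf\nu_n(O)$ for open $O$ and $\limsup\nu_n(C)\le\nu(C)$ for closed $C$.
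* If $\sup_n\mathbf E|U_n|^2<\infty$, then every subsequence of $(U_n)$ has a further subsequence which converges in distribution. The limit is integrable, and its mean is the limit of the means.

### 1.3 Outline

Section 2 contains the model, the estimate and the main theorem. Section 3 treats the regression problem. All proofs are collected in Section 4.

## 2 Estimation of the factor analysis model

Let $d,l\ge3$ and $D=d+l$. We observe $V=(X,Y)\in\mathbb R^d\times\mathbb R^l$, where

$$V=\Lambda Z+e,\qquad \Lambda z=\big(a_1z^{(1)},\dots,a_dz^{(1)},\,b_1z^{(2)},\dots,b_lz^{(2)}\big)^T,\qquad a_1=b_1=1. \tag{1}$$

Here $Z\in\mathbb R^2$ contains the latent variables and $e\in\mathbb R^D$ the errors. Let $\mu$ be the distribution of $W=(Z,e)$. The *blocks* of a vector in $\mathbb R^{2+D}$ are the pair of its first two components and each of its remaining $D$ components. We assume:

**(A1)** $W$ is integrable, its blocks are independent, and $\mathbf Ee=0$.

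**(A2)** $\mathbf E|V|^2<\infty$, $\mathbf E(Z^{(k)})^2>0$ for $k=1,2$, and $a_2,a_3,b_2,b_3\ne0$.

**(A3)** $\varphi_V$ has no zeros.

**(A4)** If the $j$-th row of $\Lambda$ is zero, then $\mathbf P\{e^{(j)}\in\mathbb Q\}=0$.

Conditions (A1)–(A3) are those listed in Lemma 1 of KKK. Their model (4) requires all coefficients to be nonzero, so (A4) holds automatically in their setting. We include it in order to cover vanishing coefficients as well.

By (A1) and the conditional Jensen inequality,

$$\mathbf E(Z^{(1)})^2\le\mathbf E(X^{(1)})^2\quad\text{and}\quad\mathbf E(Z^{(2)})^2\le\mathbf E(Y^{(1)})^2. \tag{2}$$

Thus $W$ is square integrable, and

$$\mathbf E\{X^{(j)}X^{(k)}\}=a_ja_k\,\mathbf E(Z^{(1)})^2,\qquad \mathbf E\{Y^{(j)}Y^{(k)}\}=b_jb_k\,\mathbf E(Z^{(2)})^2\qquad(j\ne k). \tag{3}$$

These moments determine $\Lambda$. The following lemma shows that $\mu$ is determined too.

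**Lemma 1.** *Assume (A1)–(A3). If $W'=(Z',e')$ satisfies (A1) and $\Lambda Z'+e'$ has the distribution of $V$, then $W'$ has distribution $\mu$.*

We now recall the estimate of KKK. Let $W_i=(Z_i,e_i)$, $i\in\mathbb N$, be independent copies of $W$. The data are $V_i=(X_i,Y_i)=\Lambda Z_i+e_i$, $i=1,\dots,n$. Put $\hat a_1=1$,

$$\hat a_2=\frac{\sum_{i=1}^n X_i^{(2)}X_i^{(3)}}{\sum_{i=1}^n X_i^{(1)}X_i^{(3)}},\qquad \hat a_j=\frac{\sum_{i=1}^n X_i^{(2)}X_i^{(j)}}{\sum_{i=1}^n X_i^{(1)}X_i^{(2)}}\quad(j\ge3),$$

where a fraction with denominator zero is read as zero. Define $\hat b_k$ in the same way from the $Y_i$, and let $\hat\Lambda_n$ be the matrix with these coefficients.

Fix a continuous nondecreasing function $\sigma:\mathbb R\to[0,1]$ with limits $0$ at $-\infty$ and $1$ at $\infty$. Fix also an enumeration $(q_r)_{r\in\mathbb N}$ of $\mathbb Q^{2+D}$, integers $N_n\to\infty$, and weights $p_r>0$ with sum one. (Positivity of the weights is implicit in KKK, who use it in their fifth step.)

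A *candidate* is a tuple $\mathbf z=(z_1,\dots,z_n)$ of points in $\mathbb R^2$. For a candidate put

$$w_i=(z_i,\,V_i-\hat\Lambda_nz_i),\qquad s_{i,k,r}=\sigma\big(-n(w_i^{(k)}-q_r^{(k)})\big),$$

$$I_n(\mathbf z)=\sum_{r=1}^{N_n}p_r\left|\frac1n\sum_{i=1}^n\prod_{k=1}^{2+D}s_{i,k,r}-\Big(\frac1n\sum_{i=1}^ns_{i,1,r}\,s_{i,2,r}\Big)\prod_{k=3}^{2+D}\Big(\frac1n\sum_{i=1}^ns_{i,k,r}\Big)\right|^2$$

and

$$T_n(\mathbf z)=I_n(\mathbf z)+\Big|\frac1n\sum_{i=1}^n(V_i-\hat\Lambda_nz_i)\Big|^2 .$$

Let $\hat{\mathbf z}=(\hat z_1,\dots,\hat z_n)$ be any minimizer of the continuous function $T_n$ on the nonempty compact set given by

$$\frac1n\sum_{i=1}^n(z_i^{(1)})^2\le1+\frac1n\sum_{i=1}^n(X_i^{(1)})^2,\qquad \frac1n\sum_{i=1}^n(z_i^{(2)})^2\le1+\frac1n\sum_{i=1}^n(Y_i^{(1)})^2. \tag{4}$$

The estimate $\hat\mu_n$ is the empirical distribution of the points $w_1,\dots,w_n$ belonging to $\hat{\mathbf z}$.

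**Theorem 1.** *Assume (A1)–(A4). Then, with probability one, $\hat\mu_n\Rightarrow\mu$. Equivalently, with probability one, $\hat\mu_n(A)\to\mu(A)$ for all Borel sets $A$ with $\mu(\partial A)=0$.*

**Remark 1.** For the regression problem KKK assume $\mathbf E(Y^{(1)})^4<\infty$ and add to (4) the constraint

$$\frac1n\sum_{i=1}^n(z_i^{(2)})^4\le1+\frac{256}n\sum_{i=1}^n(Y_i^{(1)})^4+272\Big(\frac1n\sum_{i=1}^nY_i^{(1)}\Big)^4. \tag{5}$$

Theorem 1 holds for this variant too, as we check at the end of its proof.

**Remark 2.** Errors with atoms require care. Section 4.4 gives an example with nonzero coefficients in which $T_n(Z_1,\dots,Z_n)$ does not tend to zero, contrary to a claim in the second step of the original proof. A variant of the example shows that Theorem 1 becomes false if vanishing coefficients are admitted and (A4) is dropped. The example is not used in the proofs of the theorems.

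## 3 Estimation of the regression function of the latent variables

Let $m(x)=\mathbf E\{Z^{(2)}\mid Z^{(1)}=x\}$, and let $\|\cdot\|$ be the norm of $L_2(\mathbf P_{Z^{(1)}})$. Given a set $\mathcal F_n$ of functions, the least squares estimate is

$$m_n=\arg\min_{f\in\mathcal F_n}\frac1n\sum_{i=1}^n\big|\hat z_i^{(2)}-f(\hat z_i^{(1)})\big|^2 .$$

As in KKK, the minimum is assumed to exist.

**Theorem 2.** *Assume (A1)–(A4). Suppose that $\mathcal F=\bigcup_n\mathcal F_n$ is an equicontinuous set of functions $f:\mathbb R\to[-L,L]$ and that $\inf_{f\in\mathcal F_n}\|f-m\|\to0$. Then $\|m_n-m\|\to0$ with probability one. The same holds for the variant in Remark 1.*

The last sentence is Theorem 2 of KKK. The first assertion shows that neither the fourth moment nor the constraint (5) is needed.

## 4 Proofs

### 4.1 Proof of Lemma 1

By independence,

$$\varphi_V(u)=\varphi_Z(\Lambda^Tu)\prod_{j=1}^D\varphi_{e^{(j)}}(u^{(j)}), \tag{6}$$

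and the same formula holds for $(Z',e')$. Since $\Lambda^T$ maps onto $\mathbb R^2$, (A3) shows that none of the characteristic functions in these formulas has a zero.

Fix $s\in\mathbb R^2$. Let $u\in\mathbb R^D$ have the entries $s^{(1)},s^{(2)}$ in positions $1,d+1$, and let $v\in\mathbb R^D$ have the entries $s^{(1)}/a_2,\ s^{(2)}/b_2$ in positions $2,d+2$. All other entries are zero. Then $\Lambda^Tu=\Lambda^Tv=s$. As $u$ and $v$ have disjoint supports, the error terms cancel in the middle quotient of

$$\frac{\varphi_Z(2s)}{\varphi_Z(s)^2}=\frac{\varphi_V(u+v)}{\varphi_V(u)\varphi_V(v)}=\frac{\varphi_{Z'}(2s)}{\varphi_{Z'}(s)^2}.$$

Hence $\psi=\varphi_{Z'}/\varphi_Z$ satisfies $\psi(2s)=\psi(s)^2$. Both $Z$ and $Z'$ have mean $(\mathbf EX^{(1)},\mathbf EY^{(1)})$, so $\psi(s)=1+o(|s|)$ as $s\to0$. For fixed $s$ it follows that

$$\psi(s)=\psi(2^{-k}s)^{2^k}=\big(1+o(2^{-k})\big)^{2^k}\to1\qquad(k\to\infty).$$

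Thus $\varphi_{Z'}=\varphi_Z$. Taking $u$ on the $j$-th coordinate axis in (6) now shows that $e'^{(j)}$ and $e^{(j)}$ have the same distribution. The blocks are independent, so $W'$ has distribution $\mu$. $\square$

### 4.2 Proof of Theorem 1

The sigmoidal function enters only through the following lemma, in which the data are regarded as fixed.

**Lemma 2.** *For each $n$ in an infinite subset of $\mathbb N$ let a candidate be given. Write $I_n$ for its value $I_n(\mathbf z)$, and let $U_n$ be a random vector whose distribution is the empirical distribution of its points $w_1,\dots,w_n$. Assume $U_n\Rightarrow U$.*

*(a) If $I_n\to0$, then $U$ has independent blocks.*

*(b) If $U$ has independent blocks and no component of $U$ has an atom in $\mathbb Q$, then $I_n\to0$.*

**Proof.** Let $\xi\in\mathbb R^{2+D}$ be independent of the $U_n$ and have independent components with distribution function $\sigma$. Then $s_{i,k,r}=\mathbf P\{w_i^{(k)}+\xi^{(k)}/n\le q_r^{(k)}\}$, and therefore

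$$I_n=\sum_{r=1}^{N_n}p_r\,|F_n(q_r)-G_n(q_r)|^2, \tag{7}$$

where $F_n$ is the distribution function of $U_n+\xi/n$ and $G_n$ is the product of the distribution functions of its blocks. Define $F$ and $G$ in the same way from $U$. Slutsky's theorem gives $F_n\Rightarrow F$. In particular each block converges in distribution. The characteristic function of a product measure is the product of those of its factors, so $G_n\Rightarrow G$ as well.

(a) Since $p_r>0$ and $N_n\to\infty$, (7) gives $F_n(q)-G_n(q)\to0$ for every $q\in\mathbb Q^{2+D}$. For $x<q$, the portmanteau theorem applied to $\{y:y<q\}$ and $\{y:y\le q\}$ yields

$$F(x)\le\liminf F_n(q)=\liminf G_n(q)\le G(q).$$

Letting $q\downarrow x$ gives $F\le G$. By symmetry $F=G$, which is the assertion.

(b) Here $F=G$, and this function is continuous at every $q_r$. So the $r$-th term in (7) tends to zero. It is at most $p_r$, and dominated convergence applies. $\square$

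We turn to the theorem. With probability one, the empirical distribution of $W_1,\dots,W_n$ converges weakly to $\mu$, and its first and second moments converge to those of $\mu$. Fix a realization with these properties. The corresponding statements then hold for $V_1,\dots,V_n$, and (3) and (A2) give $\hat\Lambda_n\to\Lambda$. The rest of the argument concerns this fixed realization and has two steps.

*First step: $T_n(\hat{\mathbf z})\to0$.* For $t\in\mathbb R$ consider the candidate $\mathbf z^t=(Z_1+t\mathbf 1,\dots,Z_n+t\mathbf 1)$. Its points are

$$w_i=\big(Z_i+t\mathbf 1,\ e_i+(\Lambda-\hat\Lambda_n)Z_i-t\hat\Lambda_n\mathbf 1\big).$$

By Slutsky's theorem their empirical distribution converges weakly to the distribution of $W^t=(Z+t\mathbf 1,\,e-t\Lambda\mathbf 1)$, which has independent blocks.

Each component of $W^t$ is either covered by (A4) or is a component of $W$ shifted by a fixed nonzero multiple of $t$. A distribution has at most countably many atoms. So for all $t$ outside a countable set, no component of $W^t$ has an atom in $\mathbb Q$. For these $t$, Lemma 2(b) and the convergence of the first moments give

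$$T_n(\mathbf z^t)\to t^2|\Lambda\mathbf 1|^2 .$$

If $|t|$ is small, then $\mathbf E(Z^{(k)}+t)^2<1+\mathbf E(Z^{(k)})^2$ for $k=1,2$, so by (2) the candidate $\mathbf z^t$ satisfies (4) for all large $n$. Hence $\limsup T_n(\hat{\mathbf z})\le t^2|\Lambda\mathbf 1|^2$ for arbitrarily small $t$, which proves the claim.

*Second step: identification of the limit.* Let $U_n=(\zeta_n,\eta_n)\in\mathbb R^2\times\mathbb R^D$ have distribution $\hat\mu_n$. By construction,

$$\hat\Lambda_n\zeta_n+\eta_n\ \text{ has the empirical distribution of }V_1,\dots,V_n. \tag{8}$$

The second moments of $\zeta_n$ are bounded by (4), and then those of $\eta_n$ are bounded by (8). So every subsequence has a further subsequence along which $U_n\Rightarrow W'=(Z',e')$, where $W'$ is integrable and $\mathbf Ee'=\lim\mathbf E\eta_n$.

The first step says that $I_n(\hat{\mathbf z})+|\mathbf E\eta_n|^2\to0$. Thus $\mathbf Ee'=0$, and $W'$ has independent blocks by Lemma 2(a). By (8) and Slutsky's theorem, $\Lambda Z'+e'$ has the distribution of $V$. Lemma 1 shows that $W'$ has distribution $\mu$. Since the subsequence was arbitrary, $\hat\mu_n\Rightarrow\mu$. $\square$

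For the variant in Remark 1, choose the realization so that the empirical moments of $Z^{(2)}$ and of $Y^{(1)}$ up to order four converge as well. This is possible because $\mathbf E(Z^{(2)})^4\le\mathbf E(Y^{(1)})^4<\infty$ by Jensen's inequality. The same inequality shows that, for small $|t|$, the candidate $\mathbf z^t$ satisfies (5) for all large $n$. Nothing else changes.

### 4.3 Proof of Theorem 2

Fix a realization as in Section 4.2, and put $g_f(z)=f(z^{(1)})^2-2z^{(2)}f(z^{(1)})$. Then $m_n$ minimizes $\mathbf Eg_f(\zeta_n)$ over $f\in\mathcal F_n$, while $\mathbf Eg_f(Z)=\|f-m\|^2-\|m\|^2$. Consequently

$$\|m_n-m\|^2\le\inf_{f\in\mathcal F_n}\|f-m\|^2+2\Delta_n,\qquad \Delta_n=\sup_{f\in\mathcal F}\big|\mathbf Eg_f(\zeta_n)-\mathbf Eg_f(Z)\big| .$$

By Theorem 1, $\zeta_n\Rightarrow Z$. Skorokhod's representation theorem allows us to realize the $\zeta_n$ and a copy $\zeta$ of $Z$ on one probability space so that $\zeta_n\to\zeta$ almost surely. Then

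$$\Delta_n\le2\,\mathbf E\Big\{(L+|\zeta|)\sup_{f\in\mathcal F}\big|f(\zeta_n^{(1)})-f(\zeta^{(1)})\big|\Big\}+2L\,\mathbf E|\zeta_n-\zeta| .$$

The supremum is a lower semicontinuous function of $(\zeta_n,\zeta)$ and hence measurable. It is at most $2L$ and tends to zero almost surely by equicontinuity. So the first term tends to zero by dominated convergence. The second term tends to zero because $\zeta_n-\zeta$ is bounded in $L_2$ and tends to zero almost surely. $\square$

### 4.4 Proof of Remark 2

Let $d=4$ and $l=3$. Let $a_4=a\in\{0,1\}$, and let all other coefficients equal one. Take the nine components of $W$ independent, with $\mathbf P\{e^{(4)}=-1\}=2/3$ and $\mathbf P\{e^{(4)}=2\}=1/3$, and with the other eight standard normal. Since $|\varphi_{e^{(4)}}|\ge1/3$, (A1)–(A3) hold. Put $c=\Phi(-1)^8/3$, where $\Phi$ is the standard normal distribution function. Choose $q_1=(-1,\dots,-1)$ and $p_1<1$ with $p_1c^2>1-p_1$.

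The error $\theta_n=\hat a_4-a$ tends to zero almost surely and satisfies

$$n\theta_n=\frac{\sum_{i=1}^nX_i^{(2)}(X_i^{(4)}-aX_i^{(1)})}{\frac1n\sum_{i=1}^nX_i^{(1)}X_i^{(2)}} .$$

The denominator tends to one. The numerator is a centered random walk whose steps have finite positive variance. By the law of the iterated logarithm, almost every realization has a subsequence along which $n\theta_n\to+\infty$. Fix such a realization, with the properties used in Section 4.2, and work along this subsequence.

Consider candidates whose fourth residuals are $e_i^{(4)}-\theta_nz_i^{(1)}$ and for which $U_n=(\zeta_n,\eta_n)\Rightarrow W$, in the notation of Lemma 2. Then $\eta_n^{(4)}=\tau_n-\theta_n\zeta_n^{(1)}$ with $\tau_n\in\{-1,2\}$. Let

$$B_n=\{\eta_n^{(4)}+\xi^{(6)}/n\le-1\}.$$

We have $\mathbf P(B_n\cap\{\tau_n=2\})\to0$, and on $\{\tau_n=-1\}$ the event $B_n$ means $\zeta_n^{(1)}\ge\xi^{(6)}/(n\theta_n)$. Since $Z^{(1)}$ has no atom at zero, $B_n$ differs from $\{\tau_n=-1,\ \zeta_n^{(1)}>0\}$ by an event whose probability tends to zero. Therefore

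$$\mathbf P(B_n)\to\tfrac13,\qquad \mathbf P\big(B_n\cap\{\zeta_n^{(1)}+\xi^{(1)}/n\le-1\}\big)\to0 .$$

It follows that $G_n(q_1)\to c$ and $F_n(q_1)\to0$. By (7), these candidates satisfy

$$\liminf T_n\ge p_1c^2 . \tag{9}$$

If $a=1$, the true values $(Z_1,\dots,Z_n)$ are candidates of this kind. This proves the first claim.

If $a=0$, the fourth residuals of every candidate have the required form, so $\hat\mu_n\Rightarrow\mu$ would imply (9) for $\hat{\mathbf z}$. But the candidate $\mathbf z=0$ satisfies (4), its mean residual tends to $\mathbf EV=0$, and for it both $F_n(q_1)$ and $G_n(q_1)$ are at most $\sigma(-n)$. Hence $\limsup T_n(\hat{\mathbf z})\le1-p_1<p_1c^2$. So, with probability one, $\hat\mu_n$ does not converge weakly to $\mu$. $\square$
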